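# A Stable Local Markov Property for Linear Models with Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A local Markov property says that if a few partial correlations are exactly zero, then so are all the others implied by a graph. Data can only show that they are small. This paper gives, for every acyclic directed mixed graph on $n$ vertices, an explicit list of at most $n^4$ partial correlations with a stronger guarantee. If each of them is at most $\delta$, then every implied partial correlation is at most $2n^3\kappa\delta$, where $\kappa$ is the condition number of the covariance matrix. Linear dependence on $\kappa$ is optimal for lists of subexponential size. We then determine when such tests certify that the model fits. For maximal ancestral graphs of degree $d$ whose mixed directed cycles have depth $h$, the worst-case loss is $(d\kappa)^{\Theta(h)}$, up to factors polynomial in $n$ and $\kappa$. If $(d\kappa)^h$ is polynomial in $n$, fit can be tested in polynomial time. If it is superpolynomial, no efficient test of any kind exists unless NP $\subseteq$ BPP.

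## 1 Introduction

A linear structural equation model (SEM) with correlated errors is described by an acyclic directed mixed graph (ADMG). Each m-separation in the graph forces certain partial correlations to vanish, and checking these predictions is a standard way to test the model [Spirtes *et al.*, 1998, Pearl, 2000, Shipley, 2000]. There may be exponentially many predictions. One therefore looks for a local Markov property, a short list of them from which the rest follow.

The ordered local Markov property of [Richardson, 2003] applies to all distributions. It can be enumerated with polynomial delay [Jeong *et al.*, 2025], but it may be exponentially long. Normal distributions satisfy the composition axiom, and [Kang and Tian, 2005, 2009] used this to shorten the list, reaching one relation per vertex when the graph has no mixed directed cycle. For a general ADMG one can pass to an equivalent maximal ancestral graph (MAG), where one partial correlation per missing edge suffices [Richardson and Spirtes, 2002, Sadeghi and Lauritzen, 2014].

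These results concern exact zeros, whereas a test on $N$ observations resolves a partial correlation only to within about $N^{-1/2}$. Two questions must be answered before a local Markov property gives a test with guaranteed power. If the listed partial correlations are small, are all the implied ones small? And if all the implied ones are small, is the distribution close to the model?

We answer the first question positively for every ADMG, using a new list of polynomial size (Theorem 1). The choice of list matters, because the pairwise Markov property can lose a factor $2^{n-2}$ on a well-conditioned distribution. The answer to the second question depends on the mixed directed cycles singled out by Kang and Tian. The loss is exponential in their depth (Theorems 3 and 4), and the same quantity governs whether any efficient test of fit exists (Theorem 5). Thus the conditional independencies of a well-conditioned MAG model can always be tested efficiently, while testing its fit is NP-hard, even though those independencies define the model.

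Approximate implication has been proved for DAGs in terms of mutual information [Kenig, 2021], and studied for Gaussian DAG models with one extra near-independence [Drton *et al.*, 2024]. The instability results of [Schulman and Srivastava, 2016, Sankararaman *et al.*, 2019] concern the recovery of effects and parameters. The hardness result of [Chickering *et al.*, 2004] concerns the search for a graph, whereas here the graph is given. Our proof of Theorem 1 uses the known correspondence between conditional independencies and adjacent transpositions in an ordering [Morton *et al.*, 2009].

Section 2 collects definitions and known facts. Section 3 proves the stable local Markov property and its optimality in $\kappa$. Section 4 bounds the distance to the model from above and below. Section 5 derives the consequences for testing from samples, and Section 6 concludes.

## 2 Background

### 2.1 Notation and Definitions

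Let $G$ be an ADMG on a set $V$ of $n\ge 2$ vertices. We write $\mathrm{pa}(S)$ and $\mathrm{an}(S)$ for the parents and ancestors of a set $S$, with $S\subseteq \mathrm{an}(S)$. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$, and $G_A$ is the subgraph it induces. An ordering is *consistent* if each of its initial segments is ancestral. The *c-components* of a graph are the connected components of its bi-directed part.

We use m-separation only through the following criterion. For an ancestral set $A$, the *augmented graph* on $A$ joins two vertices when both lie in $K\cup\mathrm{pa}(K)$ for some c-component $K$ of $G_A$. Equivalently, the two are connected in $G_A$ by a path whose inner vertices are all colliders.

**Fact 1** [Richardson, 2003] *Disjoint sets $X$ and $Y$ are m-separated given $Z$ if and only if $Z$ separates them in the augmented graph on $\mathrm{an}(X\cup Y\cup Z)$.*

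An ADMG is an *ancestral graph* if no bi-directed edge joins a vertex to one of its ancestors. It is a *MAG* if, in addition, any two non-adjacent vertices are m-separated by some set.

Replace each bi-directed edge by two opposite directed edges. We call the strongly connected components of the result the *mixed components* of $G$. The *depth* of $G$ is the largest number of edges in a directed path of $G$ inside one mixed component. The graphs of depth zero are exactly those without mixed directed cycles in the sense of [Kang and Tian, 2005]. The *degree* of $G$ is the largest number of neighbors of a vertex.

### 2.2 Linear SEMs and Measures of Misfit

All covariance matrices are positive definite, and all normal distributions have mean zero. The condition number of a covariance matrix is the ratio of its extreme eigenvalues. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

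The linear SEM of $G$ is the set $\mathcal M(G)$ of matrices
$$\Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}, \tag{1}$$
where $B_{vu}=0$ unless $u\to v$, and the error covariance has $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$.

Given any $\Sigma$, we regard the variables as vectors with $\langle u,v\rangle=\Sigma_{uv}$. Let $H_S$ be the span of $S$, and let $\ominus$ denote the orthogonal complement of one space inside another. The *partial canonical correlation* $\rho_{XY.Z}$ is the largest inner product of a unit vector in $H_{X\cup Z}\ominus H_Z$ with a unit vector in $H_{Y\cup Z}\ominus H_Z$. For single variables it is the absolute partial correlation. Under normality it is zero exactly when $X$ and $Y$ are independent given $Z$. Define
$$\mathrm{glob}(\Sigma)=\max\{\rho_{XY.Z}: X,Y \text{ are m-separated given } Z\},$$
$$\mathrm{dist}(\Sigma)=\inf\{\mathrm{TV}(\Sigma,\Sigma'):\Sigma'\in\mathcal M(G)\}.$$
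Here an empty maximum is zero, and TV is the total variation distance between the two normal distributions.

**Fact 2** [Spirtes *et al.*, 1998, Koster, 1999] *If $\Sigma\in\mathcal M(G)$, then $\mathrm{glob}(\Sigma)=0$.*

For MAGs the converse also holds [Richardson and Spirtes, 2002].

**Fact 3** [Devroye *et al.*, 2018, Theorem 1.1] *Let $r=\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$. Then $r/100\le\mathrm{TV}(\Sigma,\Sigma')\le 3r/2$.*

We also need a standard duality.

**Lemma 1** *Let $S=X\cup Y\cup Z$. Then $\rho_{XY.Z}$ is the largest value of $\langle\xi,\zeta\rangle$ over unit vectors $\xi\in H_S\ominus H_{Y\cup Z}$ and $\zeta\in H_S\ominus H_{X\cup Z}$.*

**Proof:** Work inside $H_S\ominus H_Z$, which is the direct sum of $U=H_{X\cup Z}\ominus H_Z$ and $W=H_{Y\cup Z}\ominus H_Z$. The spaces in the statement are $W^\perp$ and $U^\perp$. Let unit vectors $u\in U$ and $w\in W$ attain the largest inner product $r<1$. Then $u-rw\in W^\perp$ and $ru-w\in U^\perp$, and these two vectors have correlation $r$. The same argument applied to $W^\perp$ and $U^\perp$ gives the reverse inequality. ∎

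## 3 A Stable Local Markov Property for ADMGs

Fix a consistent ordering $\prec$ of $V$. For $a\in\mathrm{an}(v)$, put
$$\mathrm{pre}_v(a)=\{z\in\mathrm{an}(v): z\prec a\}.$$
The list $\mathcal L(G)$ is built as follows. For all $v,w\in V$, possibly equal, and all $a\in\mathrm{an}(v)$ and $b\in\mathrm{an}(w)$ with $b\prec a$, form
$$Z=\big(\mathrm{pre}_v(a)\cup\mathrm{pre}_w(b)\big)\setminus\{b\}. \tag{2}$$
Include $\rho_{ab.Z}$ in the list if $a$ and $b$ are m-separated given $Z$. The list has at most $n^4$ members and is computable in polynomial time. Let $\mathrm{loc}(\Sigma)$ be its largest member, so that $\mathrm{loc}(\Sigma)\le\mathrm{glob}(\Sigma)$.

**Theorem 1** *For every ADMG $G$ and every $\Sigma$ with condition number at most $\kappa$,*
$$\mathrm{glob}(\Sigma)\le 2n^3\kappa\,\mathrm{loc}(\Sigma).$$

In a derivation by the graphoid and composition axioms, the error may be multiplied at every step. We use instead a family of projections whose errors add.

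Let $A$ be an ancestral set and $D$ a union of c-components of $G_A$. Given a consistent ordering $\pi$ of an ancestral set $S\subseteq A$, the Gram–Schmidt process yields an orthonormal basis $(\eta_s)_{s\in S}$ of $H_S$. Let $\Pi(\pi)$ be the orthogonal projection onto the span of $\{\eta_s:s\in S\cap D\}$.

For $v,w\in A$ we use two orderings of $\mathrm{an}(\{v,w\})$. The ordering $\prec$ gives a projection $\Pi_{vw}=\Pi_{wv}$. The ordering that lists $\mathrm{an}(v)$ and then $\mathrm{an}(w)\setminus\mathrm{an}(v)$, each according to $\prec$, gives a projection $\Pi'_{vw}$.

**Lemma 2** $\|\Pi'_{vw}-\Pi_{vw}\|\le \frac14 n^2\,\mathrm{loc}(\Sigma)$.

**Proof:** Sort the second ordering into the first by repeatedly exchanging neighbors that are out of order. Each exchange involves some $a\in\mathrm{an}(v)$ and $b\in\mathrm{an}(w)\setminus\mathrm{an}(v)$ with $b\prec a$, so there are at most $n^2/4$ exchanges. No vertex is exchanged with one of its ancestors, so every intermediate ordering is consistent. When $a$ and $b$ are exchanged, the vertices before them form the set $Z$ in (2).

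The exchange alters only $\eta_a$ and $\eta_b$, and it preserves the plane they span. If both or neither of $a,b$ lie in $D$, the projection does not change.

Suppose that exactly one of them lies in $D$. Its basis vector turns through an angle whose sine is $\rho_{ab.Z}$, so the projection changes by $\rho_{ab.Z}$ in norm. In the ancestral set $Z\cup\{a,b\}$, the vertices $a$ and $b$ have no children and belong to different c-components. By Fact 1 they are m-separated given $Z$. Hence $\rho_{ab.Z}$ is in the list. Summing over the exchanges proves the lemma. ∎

**Proof of Theorem 1:** Put $\delta=\mathrm{loc}(\Sigma)$, and scale $\Sigma$ to have largest eigenvalue 1. Every vector $\xi=\sum_v\alpha_v v$ then satisfies
$$\|\xi\|\le\|\alpha\|,\qquad \sum_v|\alpha_v|\le\sqrt{n\kappa}\,\|\xi\|. \tag{3}$$

Let $X$ and $Y$ be m-separated given $Z$, and let $A=\mathrm{an}(X\cup Y\cup Z)$. Enlarge $X$ to all vertices that can be reached from it in the augmented graph on $A$ while avoiding $Z$. Enlarge $Y$ to $A\setminus(X\cup Z)$. This cannot decrease $\rho_{XY.Z}$.

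Let $D$ be the union of the c-components $K$ of $G_A$ for which $K\cup\mathrm{pa}(K)$ meets $X$, and let $R=A\setminus D$. Then
$$(D\cup\mathrm{pa}(D))\cap Y=\emptyset,\qquad (R\cup\mathrm{pa}(R))\cap X=\emptyset. \tag{4}$$
Define a linear map $P$ on $H_A$ by its values on the variables:
$$Pv=\Pi_{vv}v,\qquad v\in A.$$
Take unit vectors $\xi\in H_A\ominus H_{Y\cup Z}$ and $\zeta\in H_A\ominus H_{X\cup Z}$. By Lemma 1 it suffices to bound $\langle\xi,\zeta\rangle$.

First we show that $P$ is nearly symmetric. The ordering that defines $\Pi'_{vw}$ begins with the one that defines $\Pi_{vv}$, so $Pv=\Pi'_{vw}v$. Likewise $Pw=\Pi'_{wv}w$. Since $\Pi_{vw}$ is symmetric, Lemma 2 gives
$$|\langle Pv,w\rangle-\langle v,Pw\rangle|\le n^2\delta/2 .$$
Expanding $\xi$ and $\zeta$ in the variables and using (3), we get
$$|\langle P\xi,\zeta\rangle-\langle\xi,P\zeta\rangle|\le n^3\kappa\delta/2. \tag{5}$$

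Next we show that the range of $P$ is nearly orthogonal to $\zeta$. Fix $v\in A$, and let $(\eta_s)$ be the Gram–Schmidt basis for $\mathrm{an}(v)$ under $\prec$. Take $s\in D\cap\mathrm{an}(v)$, put $S=\mathrm{pre}_v(s)\cup\{s\}$, and write $\eta_s=\sum_{u\in S}c_u u$.

Let $(u^*)_{u\in S}$ be the basis of $H_S$ dual to the variables. Its Gram matrix is $\Sigma_{SS}^{-1}$, and $\eta_s=s^*/\|s^*\|$. For $u\ne s$ it follows that
$$|c_u|=|\langle\eta_s,u^*\rangle|=\rho_{su.S\setminus\{s,u\}}\,\|u^*\|\le\sqrt\kappa\,\rho_{su.S\setminus\{s,u\}}.$$
The vertex $s$ has no child in $S$, so its neighbors in the augmented graph on $S$ lie in $D\cup\mathrm{pa}(D)$. If $u\in Y$, then (4) shows that $s$ and $u$ are m-separated given $S\setminus\{s,u\}$. This relation is in the list, with $w=v$, and so $|c_u|\le\sqrt\kappa\,\delta$.

The vector $\zeta$ is orthogonal to every variable in $A\setminus Y$. By (3), therefore, $|\langle\eta_s,\zeta\rangle|\le\sqrt{n\kappa}\,\delta$. Now $Pv$ has norm at most 1 and is a combination of at most $n$ such vectors $\eta_s$. Hence $|\langle Pv,\zeta\rangle|\le n\sqrt\kappa\,\delta$, and (3) gives
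$$|\langle P\xi,\zeta\rangle|\le n^{3/2}\kappa\delta. \tag{6}$$

The vector $v-Pv$ is the projection of $v$ onto the span of the $\eta_s$ with $s\in R\cap\mathrm{an}(v)$. The same argument, with the second half of (4), gives
$$|\langle\xi,\zeta-P\zeta\rangle|\le n^{3/2}\kappa\delta. \tag{7}$$
Adding (5), (6) and (7), we obtain
$$|\langle\xi,\zeta\rangle|\le(n^3/2+2n^{3/2})\kappa\delta\le 2n^3\kappa\delta.\qquad ∎$$

For example, if $G$ has only bi-directed edges, then $\mathrm{an}(v)=\{v\}$. The list then consists of the marginal correlations of non-adjacent vertices, which define the covariance graph models of [Kauermann, 1996].

The next theorem shows that the factor $\kappa$ cannot be improved, even by a much longer list of relations between sets of variables.

**Theorem 2** *For every $n=6k$ there is an ADMG on $n$ vertices with the following property. For every family of fewer than $2^k$ m-separations and every $\kappa\ge3$, some $\Sigma$ with condition number $\kappa$ has $\mathrm{glob}(\Sigma)\ge1/2$, while $\rho_{XY.Z}\le k/\kappa$ for each member of the family.*

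**Proof:** The vertices are $a_i^s,b_i^s,z_i^s$ for $1\le i\le k$ and $s\in\{0,1\}$. The $a$-vertices form a bi-directed clique, and so do the $b$-vertices. For each $i$, add $a\leftrightarrow z_i^0\leftrightarrow z_i^1\leftrightarrow b$ for all $a$-vertices $a$ and all $b$-vertices $b$. Add also $z_i^s\to a_i^s$ and $z_i^s\to b_i^s$.

For $\sigma\in\{0,1\}^k$, let $A_\sigma=\{a_i^{\sigma_i}:i\le k\}$, and define $B_\sigma$ and $Z_\sigma$ in the same way. By Fact 1, $A_\sigma$ and $B_\sigma$ are m-separated given $Z_\sigma$.

Call an m-separation *relevant* if neither $X$ nor $Y$ consists only of $z$-vertices. Because of the cliques, one side of a relevant separation has $a$-vertices but no $b$-vertices, and the other side has $b$-vertices but no $a$-vertices. The set $\mathrm{an}(X\cup Y\cup Z)$ then contains no pair $z_i^0,z_i^1$, so it contains $Z_\sigma$ for at most one $\sigma$. Choose a $\sigma$ that arises in this way from no relevant member of the family.

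Let $\alpha$ and $\beta$ be the indicator vectors of $A_\sigma$ and $B_\sigma$, divided by $\sqrt k$. Put
$$\Sigma=I-(1-2/\kappa)(\alpha\alpha^\top+\beta\beta^\top)+(\alpha\beta^\top+\beta\alpha^\top)/\kappa .$$
The eigenvalues are $1$, $3/\kappa$ and $1/\kappa$. Each $z$-variable is independent of all other variables. The sums over $A_\sigma$ and $B_\sigma$ have correlation $1/2$, so $\mathrm{glob}(\Sigma)\ge1/2$. Separations that are not relevant have $\rho_{XY.Z}=0$.

In a relevant member of the family, discard the $z$-variables, and let $U$ and $W$ be its sets of $a$-variables and $b$-variables. By the choice of $\sigma$, the set $U$ omits a vertex of $A_\sigma$ and $W$ omits a vertex of $B_\sigma$. A combination of $U$ with coefficient vector $u$ thus has variance at least $\|u\|^2-(u^\top\alpha)^2\ge\|u\|^2/k$. The same holds for a combination of $W$ with coefficient vector $w$. Their covariance is at most $\|u\|\|w\|/\kappa$. Hence $\rho_{UW.\emptyset}\le k/\kappa$, and Lemma 1 gives $\rho_{XY.Z}\le\rho_{UW.\emptyset}$. ∎

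## 4 Mixed Directed Cycles and the Distance to the Model

A general linear SEM may impose constraints other than conditional independencies. In this section we therefore consider MAGs, for which $\mathrm{glob}(\Sigma)=0$ is equivalent to $\Sigma\in\mathcal M(G)$.

### 4.1 An Upper Bound

**Theorem 3** *Let $G$ be a MAG of degree at most $d$, where $d\ge1$, and of depth at most $h$. If $\Sigma$ has condition number at most $\kappa$, then*
$$\mathrm{dist}(\Sigma)\le 8n^5\kappa\,(d\kappa)^h\,\mathrm{glob}(\Sigma).$$

**Proof:** We may assume $h<n$. Put $g=\mathrm{glob}(\Sigma)$, and scale $\Sigma$ to have largest eigenvalue 1. Let $B$ contain the coefficients of the regression of each vertex on its parents. The residuals have covariance $\Omega=(I-B)\Sigma(I-B)^\top$. Write $\Omega=\Omega_0+E$, where $\Omega_0$ keeps the diagonal and the entries on bi-directed edges.

We first bound $E$. Let $r_v$ and $\eta_v$ be the residuals of $v$ on $\mathrm{pa}(v)$ and on $\mathrm{an}(v)\setminus\{v\}$, normalized to unit length. In an ancestral graph the parents of $v$ m-separate it from its other proper ancestors. The angle between $r_v$ and $\eta_v$ is therefore acute with sine at most $g$, and $\|r_v-\eta_v\|\le\sqrt2\,g$.

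Let $u\ne v$ be vertices not joined by a bi-directed edge. If one is an ancestor of the other, then $\langle\eta_u,\eta_v\rangle=0$. Otherwise they are non-adjacent. By maximality and Fact 1, they then lie in different c-components of $G_A$, where $A=\mathrm{an}(\{u,v\})$. Apply Lemma 2 with $D$ the c-component of $u$. Since $\Pi'_{uv}\eta_u=\eta_u$ and $\Pi'_{vu}\eta_v=0$,
$$|\langle\eta_u,\eta_v\rangle|=|\langle\eta_u,(\Pi'_{uv}-\Pi'_{vu})\eta_v\rangle|\le n^2g/2.$$
In both cases $|\Omega_{uv}|\le|\langle r_u,r_v\rangle|\le2n^2g$. Hence $\|E\|_F\le2n^3g$.

We next bound $\Omega$ from below. Each row of $B$ has norm at most $\sqrt\kappa$, and each vertex has at most $d$ children. By the Cauchy–Schwarz inequality, $\|B\|\le\sqrt{d\kappa}$. For a mixed component $K$ we have $B_{KK}^{h+1}=0$, so $\|(I-B_{KK})^{-1}\|\le n(d\kappa)^{h/2}$. For $\alpha$ supported on $K$ this gives
$$\alpha^\top\Omega\alpha\ge\kappa^{-1}\|(I-B_{KK})^\top\alpha\|^2\ge\|\alpha\|^2/\Lambda,\qquad \Lambda=n^2\kappa(d\kappa)^h .$$
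All entries of $\Omega$ between different mixed components belong to $E$. Thus $\lambda_{\min}(\Omega)\ge1/\Lambda-2n^3g$.

If $8n^3\Lambda g\ge1$, there is nothing to prove. Otherwise $\lambda_{\min}(\Omega)\ge3/(4\Lambda)$, and
$$\|\Omega^{-1/2}E\Omega^{-1/2}\|_F\le\tfrac83n^3\Lambda g<\tfrac13 .$$
So $\Omega_0$ is positive definite, and $(B,\Omega_0)$ defines a member of $\mathcal M(G)$. Its distance from $\Sigma$ is $\mathrm{TV}(\Omega,\Omega_0)$, which is at most $4n^3\Lambda g$ by Fact 3. ∎

### 4.2 A Matching Construction

We build a MAG and a covariance matrix from a Boolean formula. The main component is a chain of mixed directed cycles. The chain turns an undetectably small path coefficient into a total effect of constant size, while the covariance matrix stays well conditioned.

Call a CNF formula *sparse* if each clause has one to three literals on distinct variables, each variable occurs at most three times, and two clauses share at most one variable. Satisfiability of sparse formulas is NP-complete, by the reduction of [Tovey, 1984]: give each occurrence of a variable its own copy, add unused copies until there are at least three, and link the copies by a cycle of implications.

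**Parameters.** Fix a sparse formula with $M$ clauses, an integer $h\ge1$, an integer $m=4^k$ with $k\ge0$, and rationals $\theta>0$ and $0<c\le1/10$. We require
$$\gamma=\theta(\sqrt m+1)/2\ge2 .$$
Take the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its $k$th Kronecker power is a Hadamard matrix with $(m+\sqrt m)/2$ positive entries in each row. Multiply it by $\theta/\sqrt m$ to obtain $\Gamma$. Let $\Gamma_+$ be $\Gamma$ with its negative entries replaced by zero, and let $f=(1,\dots,1)^\top/\sqrt m$. Then
$$\|\Gamma\|=\theta,\qquad\Gamma_+f=\gamma f. \tag{8}$$

**The graph.** Put $T=h+1$. Level 0 contains a vertex $y_C$ for each clause $C$ and a vertex $p$ for each occurrence of a literal. Let $O_C$ be the set of occurrences in $C$. Each clause also has a *chain* of blocks $x_{C,1},\dots,x_{C,T}$, where $x_{C,t}$ consists of $m$ vertices at level $t$. The edges are the following, whenever the levels exist.

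1. $y_C\leftrightarrow p$ for $p\in O_C$, and $p\leftrightarrow p'$ for complementary occurrences.
2. $p\leftrightarrow$ every vertex of $x_{C,1}$, if $p$ is in $O_C$ or is complementary to a member of $O_C$.
3. $p\to$ every vertex of $x_{C,2}$ and $x_{C,3}$, for $p\in O_C$.
4. All bi-directed edges inside each block.
5. Between vertex $j$ of $x_{C,t}$ and vertex $i$ of $x_{C,t+1}$, an edge $\leftrightarrow$ if $\Gamma_{ij}>0$ and an edge $\to$ if $\Gamma_{ij}<0$.
6. All directed edges from $x_{C,t}$ to $x_{C,t+2}$ and to $x_{C,t+3}$.

**Lemma 3** *This graph $G$ is a MAG with at most $6Mmh$ vertices, degree at most $12m$ and depth at most $h$.*

**Proof:** The bounds on size and degree follow by counting, since an occurrence is complementary to at most two others. Directed edges raise the level, and those leaving level 0 skip level 1. So the graph is acyclic and has depth at most $h$. A bi-directed edge changes the level by at most one, and no pair carries two edges. So the graph is ancestral.

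Suppose that non-adjacent vertices $u,v$ are not m-separated by $\mathrm{an}(\{u,v\})\setminus\{u,v\}$. By Fact 1 there is a collider path between them inside $\mathrm{an}(\{u,v\})$. Let $z$ follow $u$ on this path. The edge from $u$ has an arrowhead at $z$, so $z$ is not an ancestor of $u$. It is therefore a proper ancestor of $v$, and
$$\mathrm{level}(v)\ge\mathrm{level}(z)+1\ge\mathrm{level}(u).$$
By symmetry, equality holds throughout. Then $z\to v$ is an edge of type 5. Since $u$ is a neighbor of $z$ at the level of $v$, the vertices $u$ and $v$ lie in one block. They are thus adjacent, a contradiction. ∎

**The covariance matrix.** Introduce auxiliary vectors $e_{C,t}\in\mathbb R^m$. Give $(y,p,e)$ the covariance matrix $\Psi$ with unit diagonal whose other non-zero entries are
$$\mathrm{Cov}(u,v)=c\ \text{ on edges of type 1},\qquad \mathrm{Cov}(e_{C,t},y_C)=c\gamma^{t-T}f. \tag{9}$$
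These two groups of entries form matrices of norm at most $3c$ and $2c$. Hence $\|\Psi-I\|\le5c\le1/2$.

Let $J$ be the $T\times T$ matrix with ones just below the diagonal and zeros elsewhere. Write $J=J_1+J_2$, where $J_1$ keeps the odd columns and $J_2$ the even ones. Define the variables of each chain by
$$e_C=\Phi x_C,\qquad\Phi=(I+J_1\otimes\Gamma)(I+J_2\otimes\Gamma),$$
and let $\Sigma$ be the covariance matrix of $(y,p,x)$. Since $J_1^2=J_2^2=0$, both $\Phi$ and $\Phi^{-1}$ have norm at most $(1+\theta)^2$, whatever the length of the chain. So the condition number of $\Sigma$ is at most
$$\bar\kappa=(1+\theta)^8\,(1+\gamma^{-h})^4\,\frac{1+5c}{1-5c}. \tag{10}$$
The middle factor is included for use in Lemma 4(ii).

The matrix $(I-J\otimes\Gamma_+)\Phi$ has identity blocks on the diagonal, blocks $\Gamma-\Gamma_+$ just below it, and zero blocks more than three places below it. It therefore equals $I-B_0$, where $B_0$ is supported on the directed edges of a chain. This gives structural equations for $G$. The variables at level 0 are their own errors, and the other errors are
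$$\epsilon_{C,1}=e_{C,1},\qquad\epsilon_{C,t}=e_{C,t}-\Gamma_+e_{C,t-1}\quad(t\ge2).$$
We have $\mathrm{Cov}(\epsilon_{C,t},\epsilon_{C,t-1})=-\Gamma_+$. By (8) and (9), $\epsilon_{C,t}$ is uncorrelated with $y_C$ for $t\ge2$. Thus the only non-zero error covariances not allowed by $G$ are
$$\mathrm{Cov}(\epsilon_{C,1},y_C)=c\gamma^{-h}f. \tag{11}$$

**Lemma 4**

*(i) For every sparse formula, $\mathrm{glob}(\Sigma)\le\gamma^{-h}$.*

*(ii) If the formula is satisfiable, some $\Sigma^*\in\mathcal M(G)$ with condition number at most $\bar\kappa$ has $\mathrm{TV}(\Sigma,\Sigma^*)\le12\sqrt M\gamma^{-h}$.*

*(iii) There is an integer $r$, depending only on $c$, such that $\mathrm{dist}(\Sigma)\ge0.99$ whenever the formula consists of $r$ copies of an unsatisfiable formula on disjoint variables.*

**Proof:** (i) Let $X$ and $Y$ be m-separated given $Z$, and let $A=\mathrm{an}(X\cup Y\cup Z)$. Every vertex of chain $C$ above level 1 is a descendant of $O_C$. So if $A\cap O_C=\emptyset$, then $A$ meets that chain only at level 1. For all such clauses, replace $\mathrm{Cov}(e_{C,1},y_C)$ by zero. Call the resulting matrices $\Psi'$ and $\Sigma'$.

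By (11), $\Sigma'_{AA}$ belongs to the SEM of a graph obtained from $G_A$ by adding bi-directed edges between $y_C$ and $x_{C,1}$, only for clauses with some $p\in A\cap O_C$. The ends of each new edge are already in one c-component, through $p$. The augmented graph on $A$ is therefore unchanged. By Facts 1 and 2, $\rho_{XY.Z}=0$ under $\Sigma'$.

We have $\|\Psi-\Psi'\|\le c\gamma^{-h}$ and $\Psi'\succeq I/2$. Hence $(1-\tau)\Sigma'\preceq\Sigma\preceq(1+\tau)\Sigma'$ with $\tau=2c\gamma^{-h}$. These inequalities pass to the conditional covariance matrices given $Z$. By polarization, $\rho_{XY.Z}\le\tau/(1-\tau)\le\gamma^{-h}$ under $\Sigma$.

(ii) Fix a satisfying assignment and choose a true occurrence $p_C$ in each clause. Replace $e_{C,1}$ by
$$e^*_{C,1}=e_{C,1}-\gamma^{-h}p_Cf,$$
keep the other auxiliary variables, and apply $\Phi^{-1}$. Let $\Sigma^*$ be the resulting covariance matrix.

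Keep the coefficients $B_0$, and put the coefficients $\gamma^{1-h}f$ on the edges from $p_C$ to $x_{C,2}$. The errors of the chain are then $e^*_{C,1},\epsilon_{C,2},\dots,\epsilon_{C,T}$. The change cancels (11). It creates covariances of $e^*_{C,1}$ with $p_C$ and with the occurrences complementary to $p_C$, which edges of type 2 allow. It creates none between different chains, because no two chosen occurrences are complementary. Hence $\Sigma^*\in\mathcal M(G)$.

On $(y,p,e)$ the change is a map $I+\Delta$ with $\Delta^2=0$, $\|\Delta\|=\gamma^{-h}\le1/2$ and $\|\Delta\|_F=\sqrt M\gamma^{-h}$. This gives the bound (10) for $\Sigma^*$. It also shows that $\Psi$ changes by at most $4\sqrt M\gamma^{-h}$ in Frobenius norm. Fact 3 gives the bound on total variation.

(iii) We first show that a single unsatisfiable formula has $\mathrm{dist}(\Sigma)\ge c/7500$. Let $\Sigma'\in\mathcal M(G)$, and let $\Psi'$ be the covariance of $(y,p,\Phi x)$ under $\Sigma'$. Suppose that $\|\Psi'-\Psi\|\le\delta=c/50$.

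Put $q_C=f^\top e_{C,T}$, a linear function of $x_C$. Directed edges enter the chain only from $O_C$. Solving the structural equations of $\Sigma'$ therefore yields numbers $\lambda_p$ such that
$$\xi_C=q_C-\sum_{p\in O_C}\lambda_p\,p$$
is a combination of the errors of chain $C$. Under $\Sigma'$, it follows that $\xi_C$ is uncorrelated with $y_C$ and with $\xi_{C'}$ for $C'\ne C$.

Let $\mu_C=\max_{p\in O_C}|\lambda_p|$, attained at $p_C$. From $\mathrm{Cov}(\xi_C,y_C)=0$ we get $c-\delta\le3\mu_C(c+\delta)$. So $\mu_C\ge1/4$, and the coefficient vector of $\xi_C$ in $(y,p,e)$ has norm at most $7\mu_C$.

Suppose that $p_C$ and $p_{C'}$ are complementary. By sparsity they are the only complementary pair between their clauses. Under $\Psi$, the covariance of $\xi_C$ and $\xi_{C'}$ then has absolute value $c\mu_C\mu_{C'}$. Under $\Psi'$ it is zero. But the two values differ by at most $49\delta\mu_C\mu_{C'}<c\mu_C\mu_{C'}$. So no two chosen occurrences are complementary, and the formula is satisfiable.

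This contradiction shows that $\|\Psi'-\Psi\|>c/50$. Since $\|\Psi\|\le3/2$, Fact 3 gives $\mathrm{TV}(\Sigma,\Sigma')\ge c/7500$.

With $r$ copies, the graph is a disjoint union, and both $\Sigma$ and every member of $\mathcal M(G)$ describe product distributions. The Hellinger affinity is multiplicative and lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$. Hence $\mathrm{dist}(\Sigma)\ge1-(1-(c/7500)^2)^{r/2}$, which exceeds $0.99$ for large $r$. ∎

**Theorem 4** *There is a constant $\kappa_0$ such that the following holds for all $d\ge12$, $\kappa\ge\kappa_0$ and $h\ge1$. There are a MAG with $O(dh)$ vertices, degree at most $d$ and depth at most $h$, and a matrix $\Sigma$ with condition number at most $\kappa$, such that*
$$\mathrm{glob}(\Sigma)\le(d\kappa)^{-h/9}\quad\text{and}\quad\mathrm{dist}(\Sigma)\ge0.99 .$$

**Proof:** Take $c=1/10$. Let $m$ be the largest power of 4 with $12m\le d$, and let $\theta$ be the largest integer with $16(1+\theta)^8\le\kappa$. For sufficiently large $\kappa_0$,
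$$\gamma\ge\theta\sqrt d/14\ge(d\kappa)^{1/9}\ge2,$$
and then $\bar\kappa\le\kappa$. Apply Lemmas 3 and 4 to $r$ copies of the formula $(u)\wedge(\neg u)$. ∎

With $d$ and $\kappa$ fixed, every implied partial correlation is thus $2^{-\Omega(n)}$, although the distribution is far from the whole model.

The construction also shows why Theorem 1 needs a new list. Take $m=1$ and $\theta=2$, and keep only one chain $x_1,\dots,x_T$ and its vertex $y$, which is now isolated. This is a MAG on $n=T+1$ vertices, and the condition number is bounded. The pairwise Markov property tests each non-adjacent pair given the other ancestors of the pair. Its relations inside the chain hold exactly. The residual of $x_t$ on its proper ancestors is $\epsilon_t$, so by (11) the only non-zero value in that list is $\rho_{x_1y}=c\,2^{-(n-2)}$. Yet the graph says that $y$ is independent of the chain, and $y$ has correlation $c$ with $e_T$.

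## 5 Applications to Testing from Samples

We now observe $N$ independent draws from a normal distribution with unknown covariance $\Sigma$. The *local test* with threshold $t$ rejects when the sample value of some member of $\mathcal L(G)$ exceeds $t$.

**Corollary 1** *Let $G$ be any ADMG, and let $0<\varepsilon,\alpha<1$. With $t=\varepsilon/(6n^3\kappa)$, a sample size*
$$N=O\big(n^6\kappa^2\varepsilon^{-2}\log(n/\alpha)\big)$$
*suffices for the following. The local test rejects with probability at most $\alpha$ if $\mathrm{glob}(\Sigma)=0$. It rejects with probability at least $1-\alpha$ if $\mathrm{glob}(\Sigma)\ge\varepsilon$ and $\Sigma$ has condition number at most $\kappa$.*

**Proof:** A sample partial correlation is distributed as an ordinary sample correlation based on at least $N-n$ observations [Fisher, 1924]. Its error therefore exceeds $t$ with probability $O(e^{-\Omega((N-n)t^2)})$. By a union bound, all the listed estimates are within $t$ of their values with probability at least $1-\alpha$. In the first case those values are zero. In the second case one of them is at least $3t$, by Theorem 1. ∎

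A *test of fit* receives $G$, a tolerance $\varepsilon<1$ and the sample. It must accept with probability at least $2/3$ when $\Sigma\in\mathcal M(G)$, and reject with probability at least $2/3$ when $\mathrm{dist}(\Sigma)\ge\varepsilon$. Time is counted in bit operations, and a test may read as many digits of each observation as its time permits. To fix the scale, we assume that 1 lies between the extreme eigenvalues of $\Sigma$.

The sample covariance $\hat\Sigma$ satisfies $\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2=n(n+1)/N$. So $N=O(n^2/\varepsilon^2)$ observations ensure, with probability at least $0.9$, that
$$\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le\varepsilon/20. \tag{12}$$
With unlimited computation this many observations suffice for every graph, since one can compare $\hat\Sigma$ with the whole model. At depth zero the comparison can be made efficiently by generalized least squares, in the manner of [Zellner, 1962, Anderson, 1973].

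**Lemma 5** *Graphs of depth zero have a test of fit that uses $O(n^2/\varepsilon^2)$ observations and time polynomial in $n$, $1/\varepsilon$ and $\log\kappa$.*

**Proof:** Order the mixed components consistently and use them as blocks. Every admissible $B$ is then strictly block lower triangular, and every admissible $\Omega$ is block diagonal. The block Cholesky factorization writes $\hat\Sigma$ in the form (1), with $\hat B$ and $\hat\Omega$ of these shapes. Put
$$L=(I-\hat B)^{-1}\hat\Omega^{1/2},\qquad U=\hat\Omega^{-1/2}(\hat B-B)L,\qquad W=\hat\Omega^{-1/2}\Omega\hat\Omega^{-1/2}-I .$$
The function $Q=\|U\|_F^2+\|W\|_F^2$ is a convex quadratic in $(B,\Omega)$, with coefficients rational in $\hat\Sigma$. Minimize it over all $B$ and symmetric $\Omega$ with the zero pattern of $G$, which amounts to solving linear equations. Accept if the minimum is at most $(\varepsilon/10)^2$.

Let $\Sigma'$ be the matrix given by $(B,\Omega)$, and put $\Delta=L^{-1}\Sigma'L^{-\top}-I$. Then $LL^\top=\hat\Sigma$ and
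$$(I+U)(I+\Delta)(I+U)^\top=I+W. \tag{13}$$

Suppose that $\eta=\|\Delta\|_F\le1/10$. By (13), the block row of $U$ for a component $K$ is $-\Delta_{K,<}(I+\Delta_{<,<})^{-1}$, where $<$ denotes the earlier components. Also $W_{KK}=\Delta_{KK}+U_{K,<}\Delta_{<,K}$. Both $\|U\|_F$ and $\|W\|_F$ are thus at most $\eta/(1-\eta)$, and $\sqrt Q\le2\eta$. Under (12), the test therefore accepts when $\Sigma\in\mathcal M(G)$.

Conversely, suppose that $\sqrt Q\le\varepsilon/10$. Then $\Omega$ is positive definite, and (13) gives
$$\|\Delta\|_F\le\frac{\|W-U-U^\top-UU^\top\|_F}{(1-\|U\|)^2}\le4\sqrt Q .$$
Under (12), Fact 3 yields $\mathrm{dist}(\Sigma)\le\frac32(0.4+0.05)\varepsilon<\varepsilon$. ∎

**Theorem 5** *Let $d,\kappa,h$ be integer functions of $n$, computable in time polynomial in $n$, with $12\le d\le n$, $\kappa\ge\kappa_0$ and $0\le h\le n$ for large $n$. Consider MAGs of degree at most $d$ and depth at most $h$, and covariance matrices with condition number at most $\kappa$.*

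*(i) If $(d\kappa)^h=n^{O(1)}$, there is a test of fit running in time polynomial in $n$ and $1/\varepsilon$. For $h\ge1$ the local test is one.*

*(ii) If $(d\kappa)^h=n^{\omega(1)}$, there is no polynomial-time test of fit, even for $\varepsilon=0.99$, unless NP $\subseteq$ BPP.*

*Moreover, for every constant $\kappa>1$ there is a constant $d$ for which the conclusion of (ii) holds when the depth is unrestricted.*

**Proof:** (i) For $h=0$ use Lemma 5. For $h\ge1$, both $\kappa$ and $(d\kappa)^h$ are polynomial in $n$. By Theorem 3, $\mathrm{dist}(\Sigma)\ge\varepsilon$ then implies $\mathrm{glob}(\Sigma)\ge\varepsilon/n^{O(1)}$. Fact 2 and Corollary 1 complete the argument.

(ii) Suppose that such a test exists. Given a sparse formula, take $r$ disjoint copies, with $M$ clauses in total. Put $s=6M$ and $n=s^3$, and let
$$d'=\min\{d(n),s\},\qquad h'=\min\{h(n),s\}.$$
For large $n$ we have $h'\ge1$. Carry out the construction of Section 4.2 with the parameters chosen in Theorem 4 for $d'$, $\kappa(n)$ and $h'$. The graph has at most $n$ vertices. Pad it to exactly $n$ with isolated standard normal variables. Since $d'\ge d(n)^{1/3}$,
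$$\gamma^{h'}\ge\min\{(d\kappa)^{h/27},\,2^{s}\}=n^{\omega(1)} .$$

The entries of $\Sigma$ are rationals of polynomial length. Observations from $\Sigma$ can therefore be simulated in polynomial time, to any polynomial number of digits and with negligible error in distribution. Run the test on them.

If the formula is unsatisfiable, the test rejects with probability at least $2/3-o(1)$, by Lemma 4(iii). If it is satisfiable, Lemma 4(ii) supplies a matrix $\Sigma^*\in\mathcal M(G)$ with condition number at most $\kappa(n)$. The laws of $N=n^{O(1)}$ observations from $\Sigma$ and from $\Sigma^*$ differ in total variation by at most $12N\sqrt M\gamma^{-h'}=o(1)$. The test then accepts with probability at least $2/3-o(1)$. This decides satisfiability in randomized polynomial time.

For the last statement, choose $c$ and $\theta$ small and then $m$ large, so that $\gamma\ge2$ and (10) is at most $\kappa$ for every $h\ge1$. Take $d=12m$, and run the same reduction with $h=M$ and no padding. ∎

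Two cases illustrate the theorem. With degree and condition number bounded by large enough constants, fit can be tested efficiently at depth $O(\log n)$ and is hard to test at depth $\omega(\log n)$. With exponentially large condition numbers allowed, the graphs without mixed directed cycles remain efficiently testable, and depth one is already hard.

## 6 Conclusion

Every ADMG has a polynomial list of partial correlations that controls all of its implied conditional independencies. The loss is polynomial in the number of variables and linear in the condition number, and no subexponential list improves the latter. For MAGs, the further step to closeness to the model costs a factor exponential in the depth of the mixed directed cycles. When that factor is superpolynomial, no efficient test of fit avoids it unless NP $\subseteq$ BPP.

We have not optimized the powers of $n$, and the constants in the exponents of Theorems 3 and 4 differ. The lower bounds are worst-case statements over graphs of a given degree and depth. Finding the exact loss for an individual graph remains open.
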